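# The Price of Locality in Optimal Soft Arc Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

Optimal Soft Arc Consistency (OSAC) gives the best lower bound obtainable on a weighted CSP by shifting rational weights between constraints and variables. It requires a global linear program, and its authors suggested looking for limited versions.

We determine how much is lost when the weights moved at each constraint may depend only on the part of the problem within distance $r$. For binary problems with at most $d$ values per variable and binary costs in $[0,1]$, the smallest possible worst-case loss per constraint is $(1+o(1))\tanh\frac{\ln d}{2r}$ as $d\to\infty$, uniformly in $r$. The lower bound allows unlimited local computation. The upper bound is attained by message passing with $O(d)$ real numbers per message.

For every $d\ge2$ the loss is $\Theta(\min\{1,(\log d)/r\})$, even on Potts problems of degree at most three. Allowing new cost functions of any arity, with scopes of radius $\rho\le r$, only replaces $r$ by $r+\rho$ in the asymptotic lower bound.

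## 1 Introduction

A weighted constraint satisfaction problem (WCSP) asks for an assignment minimizing a sum of local cost functions [Schiex *et al.*, 1995]. Branch and bound solvers obtain their lower bounds from soft arc consistency operations, which move costs without changing this sum [Cooper and Schiex, 2004].

[Cooper *et al.*, 2007] showed that the best set of simultaneous rational moves can be found by linear programming. The resulting OSAC bound is strong but expensive, because the moves are coordinated across the whole problem. Their paper ends with two suggestions: to construct limited versions of OSAC, and to extend it to higher level consistencies.

In this paper, we ask how good a limited version can be when the limit is on how far it looks. We consider binary WCSP with domains of size at most $d$, finite unary costs, and binary costs in $[0,1]$. The weights moved at a constraint may be any function of the subproblem within distance $r$. This includes every algorithm that runs $r-1$ rounds of communication between neighbouring variables. We prove that, as $d\to\infty$, the best such rule falls short of OSAC in the worst case by
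$$(1+o(1))\,\frac{d^{1/r}-1}{d^{1/r}+1}\;=\;(1+o(1))\tanh\frac{\ln d}{2r}$$
per constraint. The answer does not involve the number of variables, but it does involve the domain size. With $r=o(\log d)$, a rule can miss almost one unit of cost on every constraint.

The lower bound comes from Max-CSP instances on which OSAC is large, but on which the direction in which to move a cost can only be seen from far away. The matching algorithm comes from a pair of entropy-like convex functions. Finally, we extend the lower bound to Potts problems, up to a constant factor, and to reformulations that create new scopes.

## 2 Preliminaries

A binary WCSP $P$ has variables $i$ with finite domains $D_i$, unary cost functions $c_i$, and $e\ge1$ binary cost functions $c_S$ with distinct scopes $S=\{i,j\}$. The scopes are the edges of the *constraint graph*. The cost of an assignment $x$ is
$$\mathcal V_P(x)=\sum_i c_i(x_i)+\sum_{S=\{i,j\}}c_S(x_i,x_j).$$
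Throughout, unary costs are finite and non-negative, and binary costs lie in $[0,1]$. A *Max-CSP* has no unary costs and has binary costs in $\{0,1\}$. A *soft equality* costs 0 on equal values and 1 otherwise.

A soft arc consistency transformation projects a weight $p_i^S(a)$, possibly negative, from $c_S$ to each value $a$ of each $i\in S$. Moving the minimum of every resulting function to the constant term $c_\varnothing$ gives the lower bound
$$\mathrm{lb}(p)=\sum_i\min_a\Big(c_i(a)+\sum_{S\ni i}p_i^S(a)\Big)+\sum_{S=\{i,j\}}\min_{a,b}\big(c_S(a,b)-p_i^S(a)-p_j^S(b)\big).\tag{1}$$
This function is concave in $p$. Its maximum is the bound of [Cooper *et al.*, 2007], denoted $\mathrm{OSAC}(P)$. We allow $\mathrm{lb}(p)$ to be negative, in which case it is a correct but useless bound. We also allow real weights, since rounding them to rationals loses arbitrarily little per constraint.

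The following normal form will be used for both bounds.

**Definition 2.1** *A* cover *of $S=\{i,j\}$ is a pair of vectors $\sigma_i^S\in[0,1]^{D_i}$, $\sigma_j^S\in[0,1]^{D_j}$ such that*
$$\sigma_i^S(a)+\sigma_j^S(b)\ge1-c_S(a,b)\quad\text{for all }a,b.$$
*These pairs form a polytope $K_S$. A cover $\sigma$ of $P$ consists of a cover of every $S$. Its* load *is $U(\sigma)=\sum_iU_i(\sigma)$, where*
$$U_i(\sigma)=\max_a\Big(\sum_{S\ni i}\sigma_i^S(a)-c_i(a)\Big).$$

**Lemma 2.2** *Every cover satisfies $\mathrm{lb}(\frac12-\sigma)\ge e-U(\sigma)$. Moreover, $\mathrm{OSAC}(P)=e-\min_\sigma U(\sigma)$.*

**Proof:** For $p=\frac12-\sigma$, the binary terms of (1) are non-negative and the unary term of $i$ is $\frac12\deg(i)-U_i(\sigma)$. This proves the first claim.

Conversely, take any $p$. Adding a constant to a vector $p_i^S$ leaves (1) unchanged. We may therefore assume, for each $S=\{i,j\}$, that its binary term is 0 and that $\max p_i^S=\max p_j^S$. Then $p_i^S(a)+p_j^S(b)\le c_S(a,b)\le1$, so both maxima are at most $\frac12$. It follows that $\sigma=\min\{1,\frac12-p\}$ is a cover. Since $\sigma\le\frac12-p$, we have $e-U(\sigma)\ge\mathrm{lb}(p)$. ■

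## 3 Local versions of OSAC

**Definition 3.1** *The* $r$-view *of a constraint $S$ is the subproblem induced by the variables at distance at most $r$ from a variable of $S$. An* $r$-local rule *gives the weights $(p_i^S)_{i\in S}$ as an arbitrary function of $S$ and its $r$-view, including the names of variables and values.*

**Definition 3.2** *For integers $r\ge1$ and $d\ge2$, the* loss *is*
$$\mathcal L(r,d)=\inf_{\text{rules}}\ \sup_P\ \frac{\mathrm{OSAC}(P)-\mathrm{lb}(p)}{e}.$$
*Here the rule is $r$-local, $P$ has domains of size at most $d$, and $p$ is the output of the rule on $P$.*

A *renaming* $\pi=(\pi_i)$ permutes each domain. It turns $P$ into a problem $P^\pi$ in which $\pi_i(a)$ plays the role of $a$. The OSAC bound is unchanged. A renaming $\gamma$ is a *symmetry at $S$* if $S$ has the same $r$-view in $P$ and in $P^\gamma$.

**Lemma 3.3** *Let $\Pi$ be a group of renamings. Suppose that every variable $i$ has a value $a_i$ of zero unary cost, and that every $S$ has a pair $(a_i^S)_{i\in S}$ of zero binary cost. Suppose also that, whenever $i\in S$, some symmetry at $S$ in $\Pi$ maps $a_i$ to $a_i^S$. Then the bound produced by any $r$-local rule on $P^\pi$, averaged over $\pi\in\Pi$, is at most 0.*

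**Proof:** Let $p[\pi]$ be the output on $P^\pi$. Define weights for $P$ by
$$\bar p_i^S(a)=\mathbb E_\pi\; p[\pi]_i^S(\pi_i(a)).$$
By concavity, the average bound is at most $\mathrm{lb}(\bar p)$.

If $\gamma\in\Pi$ is a symmetry at $S$, then $S$ has the same view in $P^{\pi\gamma}$ and $P^\pi$, so $p[\pi\gamma]^S=p[\pi]^S$. As $\pi\gamma$ is uniform on $\Pi$, we get $\bar p_i^S(\gamma_i(a))=\bar p_i^S(a)$. Evaluating the minima in (1) at the given values and pairs yields
$$\mathrm{lb}(\bar p)\le\sum_S\sum_{i\in S}\big(\bar p_i^S(a_i)-\bar p_i^S(a_i^S)\big)=0.\qquad■$$

The lemma holds for each outcome of any shared random bits, so randomization does not help in expectation. The rule may also be given any global information that is invariant under renaming, such as the entire constraint graph or the value $\mathrm{OSAC}(P)$.

## 4 Hard problems for local rules

**Theorem 4.1** *Let $r,s,m,M$ be positive integers with $M>2m$. Put $b=M/m-1$ and $k=\lceil r/s\rceil+4$. There is a Max-CSP $P$ with domain size at most $Mk^2b^k$ such that*
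$$\mathrm{OSAC}(P)\ge\frac es\cdot\frac{b-1}{b+1},$$
*while every $r$-local rule produces a bound of at most 0 on some renaming of $P$.*

**Proof:** *The domain.* The common domain $D$ is divided into levels $0,\dots,k$. We build it together with a bipartite multigraph $H$ between a left and a right copy of $D$. Each vertex of $H$ has $M$ slots for edges. Level $k$ consists of a single *top* value, so it has $E_k=M$ free slots on each side.

For $j=k,\dots,1$, suppose that level $j$ has $E_j$ free slots on each side. Give level $j-1$ exactly $\lceil E_j/m\rceil$ values. Join every free slot of level $j$ to level $j-1$ on the opposite side, using at most $m$ slots of each lower vertex. The number of free slots left on each side of level $j-1$ is
$$E_{j-1}=M\lceil E_j/m\rceil-E_j\le bE_j+M.$$
Hence $1\le E_j\le Mkb^{k-1}$ for $j\ge1$. Since $M(b-1)\ge M/m>1$, we get $|D|\le1+Mk^2b^{k-1}\le Mk^2b^k$.

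Every edge of $H$ joins consecutive levels. Every vertex has degree at most $M$ and at most $m$ edges going up. Every vertex above level 0 has degree exactly $M$. By König's edge-colouring theorem, $H$ splits into matchings $H_1,\dots,H_M$, and each of them matches every vertex above level 0.

*The constraints.* Take an $M$-regular bipartite graph of girth greater than $2r+3$. Regular graphs of any girth exist [Erdős and Sachs, 1963], and we can pass to the bipartite double cover. Let this graph have $e_0$ edges, and hence $2e_0/M$ vertices. Colour its edges properly with $1,\dots,M$.

Replace each edge by a path of $s$ constraints. For an edge of colour $\chi$, the first constraint from the left end is a *matching constraint*: it costs 0 on the pairs of $H_\chi$ and 1 elsewhere. The other $s-1$ constraints are soft equalities. Thus $e=se_0$.

*The OSAC bound.* Let $\alpha_\chi(a)=1$ if the left copy of $a$ has an upward edge in $H_\chi$, and $\alpha_\chi(a)=0$ otherwise. Define $\alpha'_\chi$ in the same way for the right copy. The pair $(\alpha_\chi,\alpha'_\chi)$ covers the matching constraint, since every zero-cost pair has a lower end. Cover each following soft equality, from left to right, by $(1-\alpha'_\chi,\alpha'_\chi)$.

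Each internal variable of a path has load 1, and each original vertex has load at most $m$. By Lemma 2.2,
$$\mathrm{OSAC}(P)\ge se_0-(s-1)e_0-\frac{2e_0m}{M}=e_0\,\frac{b-1}{b+1}.$$

*The local bound.* We claim:

(∗) A value of level at least $k-1$ at a variable $i$ extends to a zero-cost assignment of all variables within distance $r+1$ of $i$.

These variables induce a tree, and we propagate the value outwards from $i$. A path of length at most $r+1$ contains at most $(r+1)/s+2\le k-1$ matching constraints. Each of them lowers the level by at most one, and soft equalities preserve it. The level is therefore positive whenever a matching constraint has to be crossed, so a partner exists. This proves (∗).

Call a zero-cost assignment of an $r$-view a *thread*. The view is connected, and the zero-cost pairs of each constraint form a matching. Two distinct threads therefore differ at every variable. Exchanging their values at every variable exchanges two zero-cost pairs of each constraint and fixes the others. Extended by the identity outside the view, this exchange is a symmetry.

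Let $a_i$ be the top value, and choose for each $S$ a zero-cost pair containing a top value. All these values have level at least $k-1$. By (∗), both $a_i$ and $a_i^S$ lie on threads of the view of $S$, so a symmetry at $S$ maps one to the other. Lemma 3.3 applies with the group of all renamings. ■

To see what goes wrong, take $m=s=1$ and $M=3$. Each value of an intermediate level has one constraint leading up and two leading down. This imbalance gives OSAC a bound of at least $e/3$. To exploit it, a rule has to know which way is up, and only the unmatched values of level 0 reveal this. The values that cannot see level 0 are a tiny part of the domain, but (1) takes a minimum over all values.

We now optimize the parameters.

**Corollary 4.2** *As $d\to\infty$, uniformly in $r\ge1$, the problems of Theorem 4.1 can be chosen with domain size at most $d$ and*
$$\frac{\mathrm{OSAC}(P)}e\ge\Big(1-O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\tanh\frac{\ln d}{2r}.$$

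**Proof:** Put $L=\ln d$, and write $X\approx Y$ for $X=(1+O(\ln L/L))Y$. By concavity of $\tanh$, positive numbers with $X\approx Y$ satisfy $\tanh X\approx\tanh Y$. Choose
$$s=\lceil r/L^2\rceil,\qquad m=\lceil L^2\rceil,\qquad\beta=\min\Big\{\frac{L-8\ln L}{k},\ \ln L\Big\},\qquad M=m+\lfloor m\exp\beta\rfloor.$$
Then $k\le L^2+5$, so $\beta\ge1/(2L)$ for large $d$. Since $\beta+\ln(1-1/m)\le\ln b\le\beta$, we have $\ln b\approx\beta$, and in particular $M>2m$. The domain size is at most $O(L^7)\exp(k\beta)=O(d/L)$, which is below $d$ for large $d$. The bound of Theorem 4.1, per constraint, is
$$\frac1s\tanh\frac{\ln b}2\approx\frac1s\tanh\frac\beta2.$$

Observe that $s>1$ implies $r/s>L^2/2$. If $\beta=\ln L$, then $k\le L$, so $s=1$ and $\tanh(\beta/2)\approx1$, which suffices.

Otherwise $k>(L-8\ln L)/\ln L$, so $k\approx r/s$ and $\beta\approx sL/r$. This settles the case $s=1$. If $s>1$, then $sL/r<2/L$, and so $\frac1s\tanh\frac\beta2\approx\frac L{2r}\ge\tanh\frac L{2r}$. ■

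## 5 An asymptotically optimal local rule

We now show that these problems are asymptotically the worst. For a domain $D$ of size at most $d$, let $Z$ be the set of pairs $(x,\sigma)$ in which $x$ is a probability vector on $D$ and $\sigma\in[0,1]^D$. Scalar functions act on vectors entry by entry.

Fix $\beta>0$ and $0<\delta<\frac12$, and put
$$\theta=\frac1{1+\exp\beta},\qquad\kappa=\theta(1-\theta),\qquad\lambda=\frac\kappa{1-2\delta},\qquad\eta=\frac{\frac12-\theta-\kappa\beta}{1-2\delta}.$$

**Lemma 5.1** *There are a map $T:[0,1]\to[0,1]$, independent of $D$, and continuous convex functions $F,G$ on $Z$ such that*

1. *$G(x,\sigma)-F(x,\sigma)=\langle x,T(\sigma)\rangle$;*
2. *$T(u)+T(v)\ge\min\{1,u+v\}$;*
3. *$T(u)\le u+\eta$;*
4. *$-\lambda\ln d\le F\le\lambda\ln(1/\delta)$.*

**Proof:** Define $\ell$ on $[0,1]$ by $\ell(\frac12)=0$ and
$$\ell'(y)=\frac1{\max\{y(1-y),\kappa\}}.$$
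Then $\ell(1-y)=-\ell(y)$, and $\ell(y)=\ln\frac y{1-y}$ on $[\theta,1-\theta]$. In particular, $\ell(\theta)=-\beta$. Let
$$g(y)=\begin{cases}y&\text{if }y\le1-\theta,\\(1-y)\exp\ell(y)&\text{if }y\ge\theta.\end{cases}$$
The two formulas agree on their overlap, so $g$ is continuously differentiable. For $y>1-\theta$,
$$g''(y)=\kappa^{-2}(1-y-2\kappa)\exp\ell(y)\le0,$$
because $1-y<\theta\le2\kappa$. Thus $g$ is concave, and $\min\{y,1-y\}\le g(y)\le y$. We also have $g(y)/g(1-y)=\exp\ell(y)$ on $(0,1)$. This is immediate for $y\ge\frac12$, and follows for $y<\frac12$ by antisymmetry of $\ell$.

Write $y(u)=\delta+(1-2\delta)u$ and define, with $0\ln0=0$,
$$F(x,\sigma)=\lambda\sum_ax_a\ln\frac{x_a}{g(y(\sigma_a))},\qquad G(x,\sigma)=\frac12+\lambda\sum_ax_a\ln\frac{x_a}{g(1-y(\sigma_a))},$$
$$T(u)=\tfrac12+\lambda\,\ell(y(u)).$$
The function $x\ln(x/w)$ is jointly convex and non-increasing in $w$. Since $g$ is concave, $F$ and $G$ are convex.

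Property 1 follows from the formula for $g(y)/g(1-y)$. Property 4 follows from $\delta\le g\le1$ on $[\delta,1-\delta]$.

We have $T(1-u)=1-T(u)$ and $0\le T'\le1$. Hence $T$ maps $[0,1]$ into itself, and
$$T(u)+T(v)=1+T(u)-T(1-v)\ge1+\min\{0,u+v-1\},$$
which is property 2. Finally,
$$T(u)-u=\frac{\frac12+\kappa\ell(y)-y}{1-2\delta}\quad\text{at }y=y(u).$$
The function $\kappa\ell(y)-y$ is non-increasing and equals $-\kappa\beta-\theta$ on $[0,\theta]$. This gives property 3. ■

By property 2, $T$ maps covers to covers. The messages of our rule will be affine functions lying below $F$ or $G$. They are supplied by a standard separation argument.

**Lemma 5.2** *Let $f_1,\dots,f_n$ be continuous convex functions on compact convex sets $Z_1,\dots,Z_n$ of finite dimension. Let $C\subseteq\prod_jZ_j$ be a convex set whose relative interior meets that of the product. If $\varphi:C\to\mathbb R$ is concave and $\varphi\le\sum_jf_j$ on $C$, then there are affine functions $A_j\le f_j$ on $Z_j$ such that $\sum_jA_j\ge\varphi$ on $C$.*

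**Proof:** By Fenchel's duality theorem [Rockafellar, 1970, Theorem 31.1], the condition on relative interiors gives an affine function that is at most $\sum_jf_j$ on the product and at least $\varphi$ on $C$. Write it as $w+\sum_jl_j(z_j)$ with each $l_j$ linear. Then $w\le\sum_j\min(f_j-l_j)$, so we can take $A_j=l_j+\min(f_j-l_j)$. ■

**Theorem 5.3** *For all $r\ge1$, $d\ge2$ and $0<\delta<\frac12$, there is an $r$-local rule such that, on every problem with domains of size at most $d$,*
$$\frac{\mathrm{OSAC}(P)-\mathrm{lb}(p)}e\le\frac1{1-2\delta}\tanh\frac{\ln(d/\delta)}{2r}.$$
*It uses $r$ rounds of messages between constraints and their variables. Each message consists of at most $2d+1$ real numbers.*

**Proof:** Apply Lemma 5.1 to each domain, with $\beta=\ln(d/\delta)/r$. For $i\in S$, the message from $i$ to $S$ is an affine function $A_i^S\le F$, and the message from $S$ to $i$ is an affine function $B_i^S\le G$. Initially $A_i^S$ is the constant $-\lambda\ln d$. Each round has two steps. Wherever there is a choice, we fix it as a function of the local data.

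*Constraint step.* Each $S$ chooses a cover $q^S\in K_S$ and messages $B_i^S\le G$ such that
$$\sum_{i\in S}B_i^S(x_i,\sigma_i)\ge\sum_{i\in S}\big(A_i^S(x_i,\sigma_i)+\langle x_i,q_i^S\rangle\big)\tag{2}$$
for all probability vectors $(x_i)_{i\in S}$ and all $(\sigma_i)_{i\in S}\in K_S$.

To see that this is possible, consider
$$\sum_{i\in S}\big(G(x_i,\sigma_i)-A_i^S(x_i,\sigma_i)-\langle x_i,q_i\rangle\big).$$
This is continuous, convex in $(x,\sigma)$ and affine in $q\in K_S$, and both arguments range over compact convex sets. For each $(x,\sigma)$, the choice $q=T(\sigma)\in K_S$ makes it equal to $\sum_i(F-A_i^S)\ge0$. By the minimax theorem [Sion, 1958], a single $q^S$ makes it non-negative for all $(x,\sigma)$. Lemma 5.2 now gives the messages. Its condition on relative interiors holds at uniform $x_i$ and $\sigma\equiv\frac34$, since all vectors with entries in $[\frac12,1]$ are covers.

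*Variable step.* Each $i$ chooses new messages $A_i^S\le F$ such that
$$\sum_{S\ni i}A_i^S(x,\sigma_i^S)\ge\sum_{S\ni i}\big(B_i^S(x,\sigma_i^S)-\eta\big)-\langle x,c_i\rangle-U_i(\sigma)\tag{3}$$
for every probability vector $x$ and all vectors $\sigma_i^S\in[0,1]^{D_i}$.

The right-hand side is concave, because $U_i$ is convex. It is at most $\sum_{S\ni i}F(x,\sigma_i^S)$. Indeed, properties 1 and 3 give
$$F(x,\sigma_i^S)\ge B_i^S(x,\sigma_i^S)-\eta-\langle x,\sigma_i^S\rangle,$$
and the definition of $U_i$ gives $\sum_{S\ni i}\langle x,\sigma_i^S\rangle\le\langle x,c_i\rangle+U_i(\sigma)$. Lemma 5.2 applies again, with $C$ the set on which all copies of $x$ agree, and with the same interior point. For an isolated variable, (3) holds trivially.

*Output.* Let $q(t)$ be the cover of $P$ chosen in round $t$. The average $\bar q$ of $q(1),\dots,q(r)$ is a cover, and the rule outputs $p=\frac12-\bar q$. By induction, the choices of $S$ in round $t$ depend only on its $(t-1)$-view, so the rule is $r$-local.

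*Analysis.* Let $\sigma$ be a cover of minimum load. Let $x_i$ be the indicator vector of a value attaining the maximum in $U_i(\bar q)$. Denote by $\Phi_t$ the sum of the $2e$ numbers $A_i^S(x_i,\sigma_i^S)$ after round $t$. Adding (2) over all constraints and (3) over all variables gives
$$\Phi_t-\Phi_{t-1}\ge\sum_i\Big\langle x_i,\sum_{S\ni i}q_i^S(t)-c_i\Big\rangle-U(\sigma)-2e\eta.$$
By property 4, $\Phi_r-\Phi_0\le2e\lambda\ln(d/\delta)=2e\lambda\beta r$. Averaging over $t$ therefore yields
$$U(\bar q)-U(\sigma)\le2e(\eta+\lambda\beta)=e\,\frac{1-2\theta}{1-2\delta}=\frac{e}{1-2\delta}\tanh\frac\beta2.$$
Lemma 2.2 completes the proof. ■

Each step is a convex problem attached to one constraint or one variable. The theorem counts rounds, and makes no claim about the arithmetic cost of these steps.

## 6 Properties

The two bounds combine into our main result.

**Theorem 6.1** *For binary WCSP with finite unary costs and binary costs in $[0,1]$, as $d\to\infty$ and uniformly in $r\ge1$,*
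$$\mathcal L(r,d)=\Big(1+O\Big(\frac{\ln\ln d}{\ln d}\Big)\Big)\tanh\frac{\ln d}{2r}.$$

**Proof:** The lower bound is Theorem 4.1 with Corollary 4.2. For the upper bound, take $\delta=1/\ln d$ in Theorem 5.3 and use $\tanh(cx)\le c\tanh x$ for $c\ge1$ and $x\ge0$. ■

Thus, for fixed $0<\varepsilon<1$ and $d\to\infty$, the radius needed to come within $\varepsilon e$ of OSAC is
$$(1+o(1))\,\frac{\ln d}{\ln\frac{1+\varepsilon}{1-\varepsilon}}.$$

The problems of Section 4 have large degree and use arbitrary matchings. Neither feature is needed for the order of magnitude. Call a problem *Potts* if its variables share one domain and all its binary constraints are soft equalities.

**Theorem 6.2** *For all $r\ge1$ and $d\ge2$, $\mathcal L(r,d)=\Theta(\min\{1,(\log d)/r\})$, with absolute constants. The same holds if the supremum defining $\mathcal L$ is restricted to Potts problems of degree at most 3.*

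**Proof:** Theorem 5.3 with $\delta=\frac14$ gives the upper bound. For the lower bound we use Lemma 3.3 with the renamings that apply the same permutation at every variable. These preserve Potts problems.

Suppose first that $d\ge384$. Put $k=\lfloor\log_4(d/6)\rfloor\ge3$ and $s=\lceil r/(k-2)\rceil$. Take a cubic graph of girth greater than $2k+1$, and call its vertices *centres*. Colour them greedily, with at most $6\cdot4^k\le d$ colours, so that centres at distance at most $2k+1$ have different colours. The colours are the values. Replace each edge by a path of $s$ soft equalities.

For a centre $z$, let $N_z$ be the set of variables within distance $ks$ of $z$. Each $N_z$ induces a tree, and two such sets of the same colour are disjoint and non-adjacent. Put $c_i(a)=0$ if $i\in N_z$ for some centre $z$ of colour $a$, and $c_i(a)=2$ otherwise.

In the first case, let $\sigma_i^S(a)$ be 1 if $S$ leads from $i$ towards $z$, and 0 otherwise. In the second case, let $\sigma_i^S(a)=1$. This is a cover, and every variable has load at most 1. If there are $n$ variables, Lemma 2.2 gives
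$$\mathrm{OSAC}(P)\ge e-n=\frac e{3s}\ge\frac e6\min\Big\{1,\frac{k-2}r\Big\}.$$

Let $a_i$ be the colour of a centre nearest to $i$. For $S=\{i,j\}$ choose the pair $(a_i,a_i)$. Since $s/2+1+r\le ks$, both $a_i$ and $a_j$ have zero unary cost throughout the view of $S$. Their transposition is therefore a symmetry at $S$, and Lemma 3.3 applies.

For $2\le d<384$, take a Boolean path on the variables $0,\dots,2r+3$, whose only non-zero unary costs are $c_0(1)=c_{2r+3}(0)=1$. Passing the cost of value 1 along the path shows that $\mathrm{OSAC}(P)\ge1$. Put $a_i=0$ for $i\le r+1$ and $a_i=1$ otherwise. Choose the pair $(0,0)$ on the middle constraint and $(a_i,a_j)$ on the others. The view of the middle constraint contains no non-zero unary cost, so exchanging 0 and 1 is a symmetry there. By Lemma 3.3, the loss is at least $1/(2r+3)$. ■

Higher level consistencies go beyond (1) by creating cost functions on new scopes. The next definition allows any local reformulation of this kind with finite costs.

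**Definition 6.3** *Let $0\le\rho\le r$. On a problem without isolated variables, an* $(r,\rho)$-reformulation rule *assigns to each $S$ a real function $h_S$ of the variables within distance $\rho$ of $S$. The choice of $h_S$ depends only on $S$ and its $r$-view, and $\sum_Sh_S=\mathcal V_P$ is required. The bound produced is $\sum_S\min h_S$.*

**Theorem 6.4** *Let $P$ be a problem of Theorem 4.1 built for radius $r+\rho$. Every $(r,\rho)$-reformulation rule produces a bound of at most 0 on some renaming of $P$. Hence, as $d\to\infty$, its worst-case loss per constraint against OSAC is at least $(1-o(1))\tanh\frac{\ln d}{2(r+\rho)}$.*

**Proof:** Let $h[\pi]$ be the output on $P^\pi$, and put $\bar h_S(x)=\mathbb E_\pi\,h[\pi]_S(\pi(x))$, averaging over all renamings. As in Lemma 3.3, the average bound is at most $\sum_S\min\bar h_S$, and $\bar h_S$ is invariant under the symmetries of the $r$-view of $S$. The functions $f_S=\bar h_S-c_S$ have the same invariance, and they sum to zero.

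Let $\mathsf E_i$ be the operator that averages over the value of $i$. Every function $f$ is the sum, over sets $W$ of variables, of its components
$$f^W=\prod_{i\in W}(\mathrm{Id}-\mathsf E_i)\prod_{i\notin W}\mathsf E_i\,f.$$
The map $f\mapsto f^W$ is linear and commutes with renamings. The component $f^W$ depends only on the variables in $W$, and vanishes unless $W$ lies in the scope of $f$. Since any two threads are exchanged by a symmetry, $f_S^W$ takes the same value on all threads of the $r$-view of $S$.

For each non-empty $W$, pick $w\in W$. By (∗), there is an assignment $t_W$ that has zero cost on the variables within distance $r+\rho+1$ of $w$. Whenever $W$ lies in the scope of $f_S$, these variables include the $r$-view of $S$, so $t_W$ restricts to a thread of that view. Let $t_\varnothing$ be arbitrary.

Now choose any thread $x^S$ for each $S$. Since $c_S(x^S)=0$,
$$\sum_S\min\bar h_S\le\sum_Sf_S(x^S)=\sum_S\sum_Wf_S^W(t_W)=\sum_W\Big(\sum_Sf_S\Big)^W(t_W)=0.$$
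Corollary 4.2 gives the last assertion. ■

Thus scopes of radius $o(r)$ bring no asymptotic improvement in the worst case over the arc-level rule of Section 5, whatever their arity.

## 7 Related works

The OSAC linear program is dual to Schlesinger's relaxation, reviewed in [Werner, 2007]. [Cooper *et al.*, 2010] study a cheaper alternative, virtual arc consistency, whose fixpoints need not be optimal. [Průša and Werner, 2015] show that solving the relaxation exactly, with hard constraints allowed, is as hard as general linear programming. Our lower bounds concern approximation and apply to every local rule. They do not cover sequential sweeps that carry information across the whole graph.

Convergence rates for particular algorithms on this relaxation are given, for example, by [Jojic *et al.*, 2010] and [Lee *et al.*, 2020]. [Yoshida, 2011] approximates it by a local algorithm when degree and domain size are bounded. The work closest to Section 5 is [Sherman, 2017], which obtains a $1/\varepsilon$ rate with logarithmic dependence on dimension by coupling an entropy with box-constrained variables. [Jambulapati *et al.*, 2019] apply this method to optimal transport. We owe this coupling to Sherman, and an upper bound of order $(\log d)/r$ is what his method leads one to expect. To our knowledge, the matching lower bound and the exact asymptotic curve are new.

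Other ideas behind Section 5 are also classical. The search for $F$ and $G$ was guided by the special-function method for martingale transforms [Burkholder, 1984] and its sharp $L\log L$ form [Osękowski, 2008]. Such functions were turned into algorithms by [Foster *et al.*, 2017]. The alternation of the two steps resembles Peaceman–Rachford splitting [Lions and Mercier, 1979].

Locality arguments on graphs of large girth go back to [Linial, 1992]. [Kuhn *et al.*, 2016] prove lower bounds for covering and packing programs that grow with the degree or the size of the graph. [Scaman *et al.*, 2018] prove an $\Omega(1/\varepsilon)$ bound on rounds for non-smooth distributed optimization in an oracle model. In Theorem 6.2 the degree is at most three, and the additional logarithm comes from the domain alone. The cover used there is a form of the familiar obstruction to Property A in graphs of large girth [Willett, 2011].

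## 8 Conclusion

On binary problems with binary costs in $[0,1]$, a version of OSAC that looks to distance $r$ must lose asymptotically $\tanh\frac{\ln d}{2r}$ per constraint in the worst case, and need not lose more. New scopes of small radius do not change this answer.

Two questions remain open. The first is to find the corresponding curve for constraints of higher arity. The second is whether the convex steps of Section 5 can be replaced by closed-form updates with the same guarantee, which would make the rule a candidate for use during search.
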